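# Which Directions Must a Truncated Diffusion Sampler Retain? Matching Bounds for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated diffusion sampler generates a few linear features and completes the sample in one step. For Gaussian data with covariance eigenvalues $i^{-\beta}$, accuracy $\varepsilon$ at resolution $\eta$ is known to require $\Theta((\eta^2\varepsilon)^{-2/(2\beta-1)})$ principal directions. What happens when the data are not Gaussian? We prove that, for $\beta>1$, the same count suffices for every law with this spectrum, provided the directions are drawn at random and the sample is completed by the least-squares decoder. The count is minimax optimal for this decoder, even among nonlinear encoders with the same information budget. Principal components need polynomially more directions in the worst case, and at $\beta=1$ the gap can be exponential. These counts follow from matching bounds for general spectra. The main tool is a dimension-free inequality: adding at most $n$ random measurements to any encoder with mean squared error $\Delta$ reduces its total-variation generation error to $O(\Delta/(\eta^2\sqrt n))$. The upper bounds assume only second moments.

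## 1 Introduction

Subspace and latent diffusion models run the reverse process on a short code and then map the code to the data space (Jing et al., 2022; Rombach et al., 2022). The length of the code sets the cost of each step. The discarded information causes an error that remains however well the code is sampled.

Karimian, Mohades and Lederer (2026) determined this error for Gaussian data with eigenvalues $C_{\rm sp}i^{-\beta}$. Their sampler keeps $K$ principal components, fills the other directions with noise, and is compared in total variation with the data smoothed at level $\eta$. With $R=C_{\rm sp}/\eta^2$, they showed that
$$K\asymp (R/\varepsilon)^{2/(2\beta-1)}\tag{1}$$
directions are necessary and sufficient for accuracy $\varepsilon$. We call (1) the *Gaussian count*. It is small because Gaussian principal components are independent, so the errors of the discarded directions add in squares. They left open the case of non-Gaussian data, including lower bounds that account for dependence and for learned residuals.

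For general data, the direction in which the discarded signal lies may depend on the retained coordinates. The whole discarded variance can then become visible at once. We show that this happens for principal directions and that random directions prevent it.

**Contributions.**

- **The cost of decoding, for every law.** Take any encoder with mean squared error $\Delta$, and append a uniformly random number $k<n$ of Gaussian measurements. Least-squares decoding then reproduces the smoothed data law with expected error at most $2\sqrt3\,\Delta/(\eta^2\sqrt n)$ (Theorem 1).

- **Matching bounds for general spectra.** We determine the worst-case error of three classes of samplers (Theorem 2). The lower bounds allow learned residuals, and they need only logarithmically many directions above the noise level. For power laws with $\beta>1$, the resulting counts are as follows (Theorem 3).

| Retained features | Completion | Worst-case count |
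|---|---|---|
| best subspace | independent residual | $(R/\varepsilon^2)^{1/(\beta-1)}$ |
| principal directions | least-squares decoder | $(R/\varepsilon)^{1/(\beta-1)}$ |
| best encoder, linear or not | least-squares decoder | $(R/\varepsilon)^{2/(2\beta-1)}$ |

- **An optimal sampler that needs no basis.** Random directions chosen without seeing the data attain the last row (Theorem 4). The full sampler uses $O(K/\varepsilon^2)$ steps in dimension at most $K$ and one decoder call, with no smoothness assumption (Theorem 5).

**Related work.** The use of a random number of random observations to remove correlations comes from the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Reeves and Pfister (2016) used a version for Gaussian measurements of i.i.d. signals, and Eldan (2020) gave one for stochastic localisation. These results bound posterior correlations. Theorem 1 controls the entire smoothed posterior in total variation. Diffusion on a linear sketch was proposed by Guo et al. (2025), with Euclidean guarantees for sparse data. Appendix A gives further comparisons.

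**Organisation.** Section 2 defines the samplers, and Section 3 states the truncation bounds. Section 4 adds the diffusion. Section 5 covers mixtures, sparse data and learned encoders, and Section 6 discusses the scope of the results. Complete proofs are in the appendix.

## 2 Problem Setup and Decoded Samplers

### 2.1 Data model

Let $X\in\mathbb R^d$ have law $q$ and a finite second moment. The target is $q^\eta=\mathrm{Law}(X+\eta Z)$, where $Z$ always denotes an independent standard Gaussian vector.

For worst-case statements we fix $C=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. We write $\mathcal Q(C)$ for the set of all centred laws with covariance exactly $C$, and
$$\tau_K=\sum_{i>K}\sigma_i^2 .$$
Constants $c_\beta$ depend only on $\beta$ and may change from line to line. Logarithms are natural unless a base is shown.

### 2.2 Encoders and least-squares decoding

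An *encoder* produces a code $U$ from $X$, possibly using independent randomness. It has *size at most $K$* if at least one of the following holds:

- $U$ is produced from $AX$, for a fixed matrix $A$ with at most $K$ rows;
- $I(X;U)\le K$ nats.

The second case includes every variational autoencoder whose expected Kullback–Leibler term is at most $K$.

The *least-squares decoder* is $D(U)=\mathbb E[X\mid U]$. An *ideal decoded sampler* outputs $D(U)+G$, where $U$ has the law of the encoded data and $G\mid U\sim\mathcal N(0,\Gamma(U))$. We allow $\Gamma$ to be either an arbitrary constant covariance or a diagonal covariance depending arbitrarily on $U$.

All our upper bounds use $G=\eta Z$. With this residual, Gaussian data and $U=(X_1,\dots,X_K)$, one recovers the ideal truncated sampler of Karimian et al. (2026).

### 2.3 Three classes of samplers

**Definition 1 (Sampler classes).**

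- The class **sub** contains all laws of $\Xi+G$, where $\Xi$ is any random vector in a fixed subspace of dimension at most $K$ and $G$ is any independent Gaussian vector. It also contains every law under which the first $k$ coordinates are independent of the others, for some $1\le k\le K$.
- The class **pca** contains the ideal decoded samplers whose encoder sees only $X_1,\dots,X_K$.
- The class **enc** contains the ideal decoded samplers whose encoder has size at most $K$.

For each class $\bullet$, define
$$\mathcal E_\bullet(K)=\sup_{q\in\mathcal Q(C)}\ \inf_{p\in\bullet}\ \mathrm{TV}(p,q^\eta),\qquad K_\bullet=\min\{K:\mathcal E_\bullet(K)\le\varepsilon\}.$$
The sampler may be chosen with full knowledge of $q$. The classes grow with $K$, so each $\mathcal E_\bullet$ is non-increasing. The class **sub** contains all truncated samplers of Karimian et al. (2026).

## 3 Sharp Bounds on Truncation for Arbitrary Data

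### 3.1 The cost of decoding

We start from an arbitrary code and append random measurements to it.

**Theorem 1 (Cost of least-squares decoding).** *Let $\mathbb E\|X\|^2<\infty$. Let $W$ be the output of any encoder, and put $\Delta=\mathbb E\|X-\mathbb E[X\mid W]\|^2$. Let $a_j\sim\mathcal N(0,I_d)$ and $\xi_j\sim\mathcal N(0,1)$ be independent of each other and of $(X,W)$. For $\rho\ge0$, let $\mathcal F_k$ be generated by $W$ and the pairs $(a_j,\langle a_j,X\rangle+\rho\xi_j)$, $j\le k$. Then, for all $n\ge1$ and $\eta>0$,*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\,\mathrm{TV}\Bigl(\mathrm{Law}(X+\eta Z\mid\mathcal F_k),\ \mathcal N\bigl(\mathbb E[X\mid\mathcal F_k],\eta^2I_d\bigr)\Bigr)\le\frac{2\sqrt3\,(\Delta+\rho^2)}{\eta^2\sqrt n}.\tag{2}$$

Draw $k$ uniformly, draw $a_1,\dots,a_k$, and then keep them fixed. By convexity of total variation, the ideal decoded sampler of the enlarged code has expected error at most the right-hand side of (2).

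The measurements need not reduce the reconstruction error appreciably. The bound is small when $\Delta\ll\eta^2\sqrt n$, so a reconstruction can lie many multiples of $\eta$ away from its original while the generated law is accurate.

The proof, in Appendix B, has two steps. First, the distance in (2) is controlled by $\|\Sigma\|_F^2/\operatorname{tr}\Sigma$, where $\Sigma$ is the posterior covariance along a Gaussian observation path. Second, one more random measurement lowers the mean squared error by a constant multiple of this same ratio. The decrements telescope.

### 3.2 The worst case for a given spectrum

Write
$$\tau(K,m)=\sum_{256K<i\le\min\{d,m\}}\sigma_i^2 .$$

**Theorem 2 (Worst-case truncation error).** *Let $C$ be arbitrary and $2\le K\le d$.*

*(a) For every $\eta>0$,*
$$\mathcal E_{\rm sub}(K)\le\frac{\sqrt{\tau_K}}{\sqrt{2\pi}\,\eta},\qquad \mathcal E_{\rm pca}(K)\le\frac{\tau_K}{2\eta^2},\qquad \mathcal E_{\rm enc}(K)\le\frac{5\,\tau_{\lfloor K/2\rfloor}}{\eta^2\sqrt K}.$$

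*(b) Suppose that an integer $h$ with $3\le h\le K$ satisfies*
$$\sigma_h^2\ge2\eta^2\log(8h).\tag{3}$$
*Then, with $c=1/3000$,*
$$\mathcal E_{\rm sub}(K)\ge c\min\Bigl\{1,\frac{\sqrt{\tau(K,2^{h-2})}}{\eta}\Bigr\},\qquad \mathcal E_{\rm pca}(K)\ge c\min\Bigl\{1,\frac{\tau(K,2^{h-2})}{\eta^2}\Bigr\},$$
$$\mathcal E_{\rm enc}(K)\ge c\min\Bigl\{1,\frac{\tau(K,2^{h-2}K)}{\eta^2\sqrt K}\Bigr\}.$$

Condition (3) says that $h$ directions lie clearly above the noise. If it holds for $h=\lceil\log_2d\rceil+2\le K$, every sum in (b) equals $\tau_{256K}$. Parts (a) and (b) then match up to universal factors in the error and in $K$.

In the laws used for (b), the first $h$ coordinates carry a label that can be read through the noise. The label specifies where the remaining signal lies. Gaussian data could not give these bounds, because a residual with the right constant covariance reproduces them exactly. The proof is in Appendix C.

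### 3.3 How many directions, and which ones

**Theorem 3 (Number of retained directions).** *Let $\sigma_i^2=C_{\rm sp}i^{-\beta}$ with $\beta>1$, and put $R=C_{\rm sp}/\eta^2$. There is a constant $b_\beta$ such that, if $\varepsilon\le1/b_\beta$ and $R\ge b_\beta$, then*
$$K_{\rm enc}\asymp_\beta(R/\varepsilon)^{2/(2\beta-1)}.$$
*If also $R\ge b_\beta\log^{\beta+1}(1/\varepsilon)$, then*
$$K_{\rm pca}\asymp_\beta(R/\varepsilon)^{1/(\beta-1)},\qquad K_{\rm sub}\asymp_\beta(R/\varepsilon^2)^{1/(\beta-1)}.$$
*Each lower bound assumes that $d$ is at least $b_\beta$ times the stated order.*

For $\beta=1.25$, close to the exponents that Karimian et al. fit to their largest image patches, the power of $R$ is $4/3$ for $K_{\rm enc}$ and $4$ for the other two classes. The gap widens as $\beta$ decreases to one, the value suggested by the Fourier spectra of natural images.

**Corollary 1 (Principal directions can fail to compress).** *Let $\sigma_i^2=1/i$ and $\eta=1/\log d$, and fix $\varepsilon\le10^{-4}$. As $d\to\infty$,*
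$$K_{\rm enc}=\Theta(\log^6d),\qquad K_{\rm pca}=\Theta(d),\qquad K_{\rm sub}=\Theta(d).$$

Here the Gaussian count is of order $\log^4d$. Its validity for all laws therefore ends at $\beta=1$.

The encoder behind Theorem 2(a) combines principal and random directions. The principal ones can be omitted.

**Definition 2 (Random encoder).** Let $K\ge16$, $n=\lfloor K/2\rfloor$ and $\sigma>0$. Draw $k$ uniformly from $\{n,\dots,2n-1\}$, and draw $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/K)$ entries. With $A$ fixed, the code is
$$U=AX+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_k).$$
Write $D_A$ for its least-squares decoder and $\widetilde q_A^{\,\eta}=\mathrm{Law}(D_A(U)+\eta Z\mid A)$.

To state the guarantee, define the nonlinear tail
$$\tau_r^*(q)=\inf_{\mathcal S}\ \mathbb E\operatorname{dist}(X,\mathcal S)^2,$$
where $\mathcal S$ ranges over unions of at most $e^r$ affine subspaces of dimension at most $r$. Taking the principal subspace shows that $\tau_r^*(q)\le\tau_r$.

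**Theorem 4 (Random directions are optimal).** *There is a universal constant $c_0$ such that, for every $q$ with a finite second moment and $r=\lfloor K/16\rfloor$,*
$$\mathbb E_A\mathrm{TV}(\widetilde q_A^{\,\eta},q^\eta)\le c_0\,\frac{\tau_r^*(q)+K\sigma^2}{\eta^2\sqrt K}.\tag{4}$$
*Suppose that the covariance eigenvalues are at most $C_{\rm sp}i^{-\beta}$ with $\beta>1$, and set $\sigma^2=C_{\rm sp}K^{-\beta}$. Then*
$$\mathbb E_A\mathrm{TV}(\widetilde q_A^{\,\eta},q^\eta)\le c_\beta R\,K^{-(2\beta-1)/2},\qquad I(X;U\mid A)\le c_\beta K.\tag{5}$$

The random encoder thus attains the order of $K_{\rm enc}$ both in dimension and in information. Theorems 3 and 4 and Corollary 1 are proved in Appendix D.

## 4 Diffusion Convergence and Sampling Complexity

### 4.1 Diffusion on the code

Fix $A$ and let $Y_t=tAX+B_t$, where $B$ is a Brownian motion in $\mathbb R^k$. The code $U$ has the law of $\sigma^2Y_{1/\sigma^2}$. The denoiser $m_t(y)=\mathbb E[AX\mid Y_t=y]$ determines the score of $Y_t$, which equals $m_t(y)-y/t$ for $t>0$.

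Use the grid $t_j=\sigma^{-2}(j/N)^{2\beta}$, with steps $\ell_j=t_{j+1}-t_j$. Given estimates $\widehat m_j$ and $\widehat D$, start at $\widehat Y_0=0$ and iterate
$$\widehat Y_{j+1}=\widehat Y_j+\ell_j\,\widehat m_j(\widehat Y_j)+\sqrt{\ell_j}\,Z_j,\qquad j=0,\dots,N-1.\tag{6}$$
The sampler returns $\widehat D(\sigma^2\widehat Y_N)+\eta Z$. Denote its law by $\widetilde p_A^{\,\eta}$, and define
$$\varepsilon_{\rm score}^2=\sum_{j<N}\ell_j\,\mathbb E\|\widehat m_j(Y_{t_j})-m_{t_j}(Y_{t_j})\|^2,\qquad\varepsilon_{\rm dec}=\mathbb E\|\widehat D(U)-D_A(U)\|.$$
Both expectations include $A$.

### 4.2 End-to-end complexity

**Theorem 5 (End-to-end complexity for arbitrary data).** *Let $q$ be any law whose covariance eigenvalues are at most $C_{\rm sp}i^{-\beta}$, with $\beta>1$. Let $\sigma^2=C_{\rm sp}K^{-\beta}$ and $N\ge K\ge16$. Then*
$$\mathbb E_A\mathrm{TV}(\widetilde p_A^{\,\eta},q^\eta)\le c_\beta\Bigl(R\,K^{-(2\beta-1)/2}+\sqrt{K/N}\Bigr)+\frac{\varepsilon_{\rm score}}2+\frac{\varepsilon_{\rm dec}}{\sqrt{2\pi}\,\eta}.$$

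With exact scores and an exact decoder, the Gaussian count (1) and $N=O_\beta(K/\varepsilon^2)$ steps give expected error at most $\varepsilon$. At fixed resolution this is $N=O(\varepsilon^{-4\beta/(2\beta-1)})$. The end-to-end rate that Karimian et al. (2026, Theorem 4) proved for Gaussian data therefore holds for every law under the spectral envelope. The proof is in Appendix E.

## 5 Extensions Beyond a Single Spectrum

Theorems 1 and 4 also apply when the pooled covariance has no useful decay.

**Mixtures with unknown bases.** Suppose that $q$ is a mixture of $M$ arbitrary laws. Let each have covariance eigenvalues at most $C_{\rm sp}i^{-\beta}$, with its own mean and eigenbasis. For $r\ge\log M$, the union of their principal affine subspaces gives $\tau_r^*(q)\le C_{\rm sp}r^{1-\beta}/(\beta-1)$. By (4) with $\sigma^2=C_{\rm sp}K^{-\beta}$,
$$K=O_\beta\bigl((R/\varepsilon)^{2/(2\beta-1)}+\log M+1\bigr)$$
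random directions give expected truncation error at most $\varepsilon$. One linear encoder serves all components.

**Compressible signals.** Suppose that, in some orthonormal basis, the $i$-th largest squared coefficient of $X$ has mean at most $C_{\rm sp}i^{-\beta}$. The large coefficients may occupy different positions in different samples. For $d\ge3$, there are at most $e^r$ coordinate subspaces of dimension $s=\lfloor r/\log d\rfloor$. Hence $\tau_r^*(q)\le C_{\rm sp}s^{1-\beta}/(\beta-1)$ when $s\ge1$. With $\sigma^2=C_{\rm sp}s^{1-\beta}/K$, it suffices to take
$$K=O_\beta\bigl((R\,\varepsilon^{-1}\log^{\beta-1}d)^{2/(2\beta-1)}+\log d\bigr).$$

**Learned encoders.** Let a trained autoencoder have mean squared error $\Delta$. By Theorem 1 with $\rho=0$, appending at most $12\Delta^2/(\eta^4\varepsilon^2)$ random directions and passing to the least-squares decoder gives expected truncation error at most $\varepsilon$. No spectral assumption is needed.

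## 6 Discussion and Conclusion

The Gaussian count is the correct worst-case count for every power-law spectrum with $\beta>1$. Reaching it requires changing both the retained directions and the completion rule. By Theorem 3, either change alone leaves a polynomial gap.

**What this means in practice.** Principal directions remove variance, while random directions prevent the remaining uncertainty from concentrating in a few sample-dependent directions. A small reconstruction error reflects only the first effect. Spending part of the code on random measurements secures the second.

**Scope and limitations.**

- The lower bounds concern the classes of Definition 1. Some restriction on the decoder is unavoidable, since a measurable map can turn one uniform variable into any law.
- They are worst-case bounds and assume (3). Principal components can work well on particular data, as in the patch experiments of Karimian et al. We report no experiments.
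- The upper bounds average over the number of measurements. We do not prove them for each fixed number.
- We do not bound the data or computation needed to learn the score and the decoder.

**Further directions.** It remains open whether a full residual covariance that depends on the code can lower the worst-case count. It would also be useful to prove Theorem 1 for fast structured sketches.

## References

Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969.

Blumensath, T. and Davies, M. (2009). Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Trans. Inf. Theory* 55.

Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.

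Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.

Guo, Z., Li, J., Tang, W. and Yao, D. D. (2025). Diffusion generative models meet compressed sensing, with applications to imaging and finance. arXiv:2509.03898.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.

Jalal, A., Karmalkar, S., Dimakis, A. and Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. *ICML*.

Jing, B., Corso, G., Berlinghieri, R. and Jaakkola, T. (2022). Subspace diffusion generative models. *ECCV*.

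Karimian, R., Mohades, A. and Lederer, J. (2026). How many directions must a truncated diffusion sampler retain? Matching bounds under power-law spectra. arXiv:2610.10640.

Li, G. and Yan, Y. (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Reeves, G. and Pfister, H. (2016). The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

Rombach, R., Blattmann, A., Lorenz, D., Esser, P. and Ommer, B. (2022). High-resolution image synthesis with latent diffusion models. *CVPR*.

# Appendix

**Organisation of the appendix.** Appendix A identifies the tools taken from earlier work. Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves the remaining results of Section 3. Appendix E proves Theorem 5.

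## A Extended Related Work and Positioning

**Pinning and localisation.** Averaging over the number of observations and telescoping a potential is the pinning argument cited in Section 1. Eldan (2020) decomposes a measure so that $\mathbb E\|\Sigma\|_F^2$ is bounded in terms of the prior trace, using a full-dimensional Gaussian observation. Reeves and Pfister (2016) control $\|\Sigma\|_F$ after random measurements of i.i.d. signals with bounded fourth moments. Lemma 2 is in this tradition. The martingale in Lemma 1 is an embedding of the kind used by Eldan, Mikulincer and Zhai (2020). Our addition is a total-variation bound in terms of exactly the ratio that a random measurement removes, valid under second moments alone.

**Compressed sensing.** Recovery near unions of subspaces and instance-optimal recovery are well established (Blumensath and Davies, 2009; Cohen et al., 2009; Jalal et al., 2021). Lemma 4 is a mean-square version of the standard argument. A reconstruction bound $\Delta$ alone gives generation error $O(\sqrt\Delta/\eta)$, or $O(\Delta/\eta^2)$ for the conditional mean. Reaching the Gaussian count requires the additional factor $K^{-1/2}$ from Theorem 1.

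**Diffusion convergence.** Appendix E uses the known representation of discretisation error through the minimum mean squared error. Aghapour and Bayraktar (2026) use such representations to bound the step count of full-dimensional diffusion by the entropy and distortion of a code. Their sampler does not run on the code. We do not claim that our step count is optimal: any sampler for the law of $U$, such as that of Li and Yan (2025) under its assumptions, can replace (6).

## B Proof of Theorem 1

We use the following smoothing estimate. Let $0\le f\le1$ and $u(y)=\mathbb Ef(y+\sqrt s\,Z)$. Then
$$\nabla^2u(y)=s^{-1}\,\mathbb E\bigl[(f(y+\sqrt sZ)-\tfrac12)(ZZ^\top-I)\bigr].$$
For symmetric $H$ we have $\operatorname{Var}(Z^\top HZ)=2\|H\|_F^2$, so Cauchy–Schwarz gives
$$|\langle\nabla^2u(y),H\rangle|\le\frac{\|H\|_F}{\sqrt2\,s}.\tag{7}$$
For $b>0$ and $\Sigma\succeq0$, put
$$\Phi_b(\Sigma)=\frac{\|\Sigma\|_F^2}{\operatorname{tr}\Sigma+b}.$$

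### B.1 Replacing a law by its mean

**Lemma 1.** *Let $X\sim\mu$ have mean $m_0$ and covariance $\Sigma_0$. Let $Y_t=tX+B_t$, with $B$ an independent Brownian motion, and put $\Sigma_t=\operatorname{Cov}(X\mid Y_t)$ and $T=\eta^{-2}$. Then*
$$\mathrm{TV}\bigl(\mu*\mathcal N(0,\eta^2I),\,\mathcal N(m_0,\eta^2I)\bigr)\le2\sqrt{T(\operatorname{tr}\Sigma_0+b)\,\mathcal I},\qquad\mathcal I=\int_0^T\mathbb E\,\Phi_b(\Sigma_t)\,dt.$$

*Proof.* Assume first that $\mu$ has compact support, and let $m_t=\mathbb E[X\mid Y_t]$. We use three standard filtering facts (see El Alaoui and Montanari, 2022): $Y_t$ is sufficient for $X$ given the path up to time $t$; the process $\widetilde B_t=Y_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $Y$; and $dm_t=\Sigma_t\,d\widetilde B_t$.

It follows that $M_t=Y_t+(T-t)m_t$ satisfies
$$dM_t=\bigl(I+(T-t)\Sigma_t\bigr)\,d\widetilde B_t,\qquad M_0=Tm_0,\qquad M_T=Y_T.$$
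After scaling by $T$, the two laws in the lemma are those of $M_T$ and $M_0+\sqrt TZ$.

*Interpolation.* Take $f\in C_c^\infty$ with $0\le f\le1$, and put $u(t,y)=\mathbb Ef(y+\sqrt{T-t}\,Z)$. Such test functions determine total variation, so it suffices to bound $|\mathbb Eu(T,M_T)-u(0,M_0)|$. The function $u$ solves the backward heat equation. By Itô's formula, the drift of $u(t,M_t)$ is
$$\bigl\langle\nabla^2u(t,M_t),\ (T-t)\Sigma_t+\tfrac12(T-t)^2\Sigma_t^2\bigr\rangle .$$
By (7) and $\|\Sigma_t^2\|_F\le\|\Sigma_t\|_F^2$, its absolute value is at most
$$\frac{\|\Sigma_t\|_F}{\sqrt2}+\frac{T\|\Sigma_t\|_F^2}{2\sqrt2}.\tag{8}$$

*Stopping.* The process
$$V_t=\operatorname{tr}\Sigma_t+b=\mathbb E[\|X\|^2\mid Y_t]-\|m_t\|^2+b$$
is a positive continuous supermartingale. For $\Lambda>0$, let $\theta=T\wedge\inf\{t:V_t\ge\Lambda\}$. The maximal inequality gives $\mathbb P(\theta<T)\le V_0/\Lambda$. Since $0\le u\le1$, replacing $u(T,M_T)$ by $u(\theta,M_\theta)$ changes the expectation by at most this probability.

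Before $\theta$ we have $\|\Sigma_t\|_F^2\le\Lambda\Phi_b(\Sigma_t)$. Also, Cauchy–Schwarz and $\mathbb EV_t\le V_0$ give
$$\int_0^T\mathbb E\|\Sigma_t\|_F\,dt\le\sqrt{TV_0\mathcal I}.$$
Integrating (8) up to $\theta$ therefore yields
$$|\mathbb Eu(T,M_T)-u(0,M_0)|\le\frac{V_0}\Lambda+\frac{\sqrt{TV_0\mathcal I}}{\sqrt2}+\frac{T\Lambda\mathcal I}{2\sqrt2}.$$
The infimum over $\Lambda$ is $(2^{1/4}+2^{-1/2})\sqrt{TV_0\mathcal I}\le2\sqrt{TV_0\mathcal I}$.

*General $\mu$.* Apply the bound to $\mu$ conditioned on balls of increasing radius. The mean, the covariance and the left-hand side converge.

Write $\mathcal I$ as the integral over $(t,y)$ of $\Phi_b(\operatorname{Cov}(X\mid Y_t=y))$ times the density of $Y_t$. This integrand converges pointwise for $t>0$. We have $\Phi_b(\Sigma)\le\operatorname{tr}\Sigma$. Hence, once the ball has mass at least $1/2$, the integrand is at most
$$2\int\|x\|^2\varphi_t(y-tx)\,\mu(dx),$$
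where $\varphi_t$ is the density of $\mathcal N(0,tI)$. This bound has integral $2T\,\mathbb E\|X\|^2$, so $\mathcal I$ converges by dominated convergence. ∎

### B.2 The gain from one measurement

**Lemma 2.** *If $\Sigma\succeq0$ and $a\sim\mathcal N(0,I)$, then*
$$\mathbb E\,\frac{\|\Sigma a\|^2}{a^\top\Sigma a+3b}\ge\frac{\Phi_b(\Sigma)}3.$$

*Proof.* We may assume $\Sigma\ne0$. The Gaussian fourth-moment formula gives
$$\mathbb E\bigl[\|\Sigma a\|^2(a^\top\Sigma a+3b)\bigr]=\operatorname{tr}(\Sigma^2)(\operatorname{tr}\Sigma+3b)+2\operatorname{tr}(\Sigma^3)\le3\operatorname{tr}(\Sigma^2)(\operatorname{tr}\Sigma+b).$$
By Cauchy–Schwarz, the product of this expectation and the one in the lemma is at least $(\mathbb E\|\Sigma a\|^2)^2=\operatorname{tr}(\Sigma^2)^2$. ∎

### B.3 Telescoping

Fix $b>\rho^2/3$. Let $Y_t=tX+B_t$, with $B$ independent of all other variables, and put
$$\Sigma_{k,t}=\operatorname{Cov}(X\mid\mathcal F_k,Y_t),\qquad e_k(t)=\mathbb E\operatorname{tr}\Sigma_{k,t}\le\Delta.$$

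The vector $a=a_{k+1}$ is independent of $(X,\mathcal F_k,Y_t)$. Condition on $(\mathcal F_k,Y_t,a)$, and write $m,\Sigma$ for the conditional mean and covariance of $X$. The estimator
$$m+\frac{\Sigma a}{a^\top\Sigma a+3b}\bigl(\langle a,X\rangle+\rho\xi_{k+1}-\langle a,m\rangle\bigr)$$
is measurable with respect to $(\mathcal F_{k+1},Y_t)$. Since $\rho^2\le3b$, its conditional mean squared error is at most $\operatorname{tr}\Sigma-\|\Sigma a\|^2/(a^\top\Sigma a+3b)$. Lemma 2 therefore gives
$$\mathbb E\,\Phi_b(\Sigma_{k,t})\le3\bigl(e_k(t)-e_{k+1}(t)\bigr).$$

Let $\delta_k$ be the $k$-th expected distance in (2). Apply Lemma 1 to $\mathrm{Law}(X\mid\mathcal F_k)$, take expectations, and use Cauchy–Schwarz:
$$\delta_k^2\le12\,T(\Delta+b)\int_0^T\bigl(e_k(t)-e_{k+1}(t)\bigr)\,dt.$$
Summing over $k<n$ gives $\sum_k\delta_k^2\le12\,T^2(\Delta+b)\Delta$. Hence
$$\frac1n\sum_{k<n}\delta_k\le\frac{2\sqrt3\,T(\Delta+b)}{\sqrt n}.$$
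Letting $b\downarrow\rho^2/3$ proves (2). ∎

## C Proof of Theorem 2

### C.1 Upper bounds

For **sub**, take $\Xi=(X_1,\dots,X_K,0,\dots,0)$ and $G=\eta Z$. The bound follows from convexity, Cauchy–Schwarz and
$$\mathrm{TV}\bigl(\mathcal N(x,\eta^2I),\mathcal N(x',\eta^2I)\bigr)\le\frac{\|x-x'\|}{\sqrt{2\pi}\,\eta}.\tag{9}$$

For **pca**, let $D=\mathbb E[X\mid X_1,\dots,X_K]$, so that $\mathbb E\|X-D\|^2\le\tau_K$. For $0\le f\le1$, expand $u(x)=\mathbb Ef(x+\eta Z)$ around $D$. The linear term has mean zero, and (7) gives $|\mathbb Eu(X)-\mathbb Eu(D)|\le\tau_K/(2\sqrt2\,\eta^2)$.

For **enc**, apply Theorem 1 with $W=(X_1,\dots,X_{\lfloor K/2\rfloor})$, $n=\lceil K/2\rceil$ and $\rho=0$. Some choice of $k$ and of the directions does at least as well as the average, and $2\sqrt6<5$.

### C.2 Three laws with covariance $C$

Let $m=\min\{d,2^{h-2}\}$ for the first two lower bounds and $m=\min\{d,2^{h-2}K\}$ for the third. Put $\tau=\tau(K,m)$. We may assume $\tau>0$, so $m>256K$. Let $n$ be the power of two in $[64K,128K)$.

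*Blocks.* For $1\le\gamma\le\lfloor m/n\rfloor-1$, block $\gamma$ consists of coordinates $\gamma n+1,\dots,(\gamma+1)n$. Let $\Pi$ be the projection onto all block coordinates. The smallest variance in block $\gamma$ is $s_\gamma=\sigma_{(\gamma+1)n}^2$, and monotonicity gives
$$n\sum_\gamma s_\gamma\ge\sum_{2n<i\le m}\sigma_i^2\ge\tau.$$
In each block, fix an orthonormal Hadamard basis $u_{\gamma,1},\dots,u_{\gamma,n}$, with entries $\pm n^{-1/2}$.

*Labels.* Let $S_1,\dots,S_h$ be independent uniform signs. Put $S=S_1S_2$ and $J=(S_3,\dots,S_h)$. For the first two bounds, read $J$ as a uniform pair $(J_0,l)\in[L]\times[n]$ with $L=2^{h-2}/n$. For the third, put $J_0=J$ and $L=2^{h-2}$. In both cases $L\ge m/n$.

Let $0<v\le\tau/(2n)$. Then
$$\sum_\gamma\lfloor Ls_\gamma/v\rfloor\ge2L-m/n\ge L.$$
We can therefore assign a block $\gamma(J)$ to each value of $J_0$ so that $p_\gamma:=\mathbb P(\gamma(J)=\gamma)\le s_\gamma/v$. For the first two bounds, write $u_J=u_{\gamma(J),l}$.

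*Auxiliary vectors.* Put $X_i^\circ=\sigma_hS_i$ for $i\le h$. Let $X^\circ$ vanish on the other coordinates outside the blocks. On the blocks, use one of three definitions:

- (I) $\Pi X^\circ=\sqrt{nv}\,S\,u_J$;
- (II) $\Pi X^\circ=\sqrt{nv}\,S'u_J$, where $S'$ is a further independent uniform sign;
- (III) $\Pi X^\circ=\sqrt v\,(g,Sg)$ on block $\gamma(J)$ and zero on the other blocks, where $g\sim\mathcal N(0,I_{n/2})$ is independent.

In each case $X^\circ$ is centred and has uncorrelated coordinates. A coordinate in block $\gamma$ has variance $vp_\gamma\le s_\gamma$. Thus $\alpha_i:=\operatorname{Var}(X_i^\circ)^{1/2}/\sigma_i$ lies in $[0,1]$.

*The data law.* Put $X_i=X_i^\circ/\alpha_i$ when $\alpha_i>0$. When $\alpha_i=0$, let $X_i\sim\mathcal N(0,\sigma_i^2)$ be independent of everything else. The law $q$ of $X$ belongs to $\mathcal Q(C)$.

*Reduction to $X^\circ$.* Let $p$ be a sampler in the relevant class, and put $\delta=\mathrm{TV}(p,q^\eta)$. Apply to both laws the kernel
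$$y_i\mapsto\alpha_iy_i+\eta\sqrt{1-\alpha_i^2}\,Z_i.$$
It maps $q^\eta$ to $Q=\mathrm{Law}(X^\circ+\eta Z)$ and preserves the class **sub**. It maps $D(U)+G$ to $D^\circ+G^\circ$. Here $D^\circ=\mathbb E[X^\circ\mid U]$, and the covariance of $G^\circ$ is again constant or diagonal. The image $p^\circ$ of $p$ satisfies
$$|\mathbb E_Qf-\mathbb E_{p^\circ}f|\le2\delta\sup|f|\tag{10}$$
for every bounded complex $f$.

*Reading the label.* For $y\in\mathbb R^d$, write $y_{\le h}$ for its first $h$ coordinates. Define $\widehat S$ and $\widehat J$ from the signs of these coordinates, and put $\widehat\gamma=\gamma(\widehat J)$.

Under $Q$ these signs are $S_iE_i$, where the signs $E_i$ are independent of each other, of $X^\circ$ and of the noise on the blocks. By (3),
$$\mathbb P(E_i=-1)\le\tfrac12e^{-\sigma_h^2/(2\eta^2)}\le\frac1{16h}.$$
Hence $(\widehat S,\widehat J)$ is uniform under $Q$, and
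$$\mathbb P(\widehat J=J\mid J)\ge\tfrac{15}{16},\qquad\kappa:=\mathbb E[E_1E_2]\ge\tfrac78.$$

*Two estimates for (I) and (II).* In these cases take $nv=\min\{\eta^2,\tau/2\}$, and put $\omega=\sqrt{nv}/\eta\le1$. Let $P$ be the projection onto a subspace of $\operatorname{range}\Pi$ of codimension at most $2K$. Since $\mathbb E[u_Ju_J^\top]\preceq\Pi/n$,
$$\mathbb E\|Pu_J\|^2\ge1-2K/n\ge\tfrac{31}{32}.\tag{11}$$
For a unit vector $u$, we also have
$$c(u):=\mathbb E\cos\langle Pu,Z\rangle=e^{-\|Pu\|^2/2}\in[e^{-1/2},1].$$

### C.3 Subspace samplers

Use law (I).

Suppose first that $p^\circ=\mathrm{Law}(\Xi+G)$. Let $P$ project onto the vectors $x\in\operatorname{range}\Pi$ that are orthogonal to the subspace containing $\Xi$ and satisfy $\operatorname{Cov}(\langle x,G\rangle,G_i)=0$ for $i\le h$. The codimension is at most $K+h\le2K$. Under $p^\circ$, the two parts $y_{\le h}$ and $Py=PG$ are independent.

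If instead $p^\circ$ is a product across the first $k\le K$ coordinates and the rest, take $P=\Pi$ and use those two parts.

In both cases the test
$$f(y)=\widehat S\,\sin\bigl(\langle Pu_{\widehat J},y\rangle/\eta\bigr)$$
is a function of the two parts. Let $Q_1,Q_2$ be their marginals under $Q$. By the triangle inequality, their joint law under $Q$ is within $3\delta$ of $Q_1\otimes Q_2$. The test is odd in $y_1$, and $Q_1$ is invariant under $y_1\mapsto-y_1$. Thus $f$ has mean zero under $Q_1\otimes Q_2$, and $\mathbb E_Qf\le6\delta$.

On the other hand, integrating out the noise gives
$$\mathbb E_Qf=\kappa\,\mathbb E\bigl[c(u_{\widehat J})\sin(\omega\langle Pu_{\widehat J},u_J\rangle)\bigr].$$
Split according to whether $\widehat J=J$. Using (11) and $\sin x\ge5x/6$ on $[0,1]$,
$$\mathbb E_Qf\ge\tfrac78\Bigl(\tfrac{15}{16}\cdot e^{-1/2}\cdot\tfrac56\cdot\tfrac{31}{32}-\tfrac1{16}\Bigr)\omega\ge\frac\omega3.$$
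Hence $\delta\ge\omega/18$, which implies the first lower bound.

### C.4 Principal directions

Use law (II). The sign $S'$ is independent of $(J,U)$, so $\Pi D^\circ=0$.

If $G^\circ$ has constant covariance, let $P$ project onto the $x\in\operatorname{range}\Pi$ for which $\langle x,G^\circ\rangle$ is uncorrelated with $G^\circ_{\le h}$. The codimension is at most $h$. In the diagonal case, let $P=\Pi$. Define
$$f(y)=\frac1n\sum_{l=1}^n\cos\frac{\langle Pu_{\widehat\gamma,l},y\rangle}\eta-\cos\frac{\langle Pu_{\widehat J},y\rangle}\eta,\qquad|f|\le2.$$

*Under the sampler.* In the diagonal case, condition on $U$. The blocks are independent of $y_{\le h}$. The law of $\langle u_{\gamma,l},G^\circ\rangle$ does not depend on $l$, because all squared Hadamard entries equal $1/n$. Thus $\mathbb E_{p^\circ}f=0$.

In the constant case, $Py$ is independent of $y_{\le h}$. Therefore $\mathbb E_{p^\circ}f=\mathbb E_{p^\circ}F(\widehat J)$, for a function $F$ with $|F|\le1$ that averages to zero over the positions $l$. Since $\widehat J$ is uniform under $Q$, (10) gives $|\mathbb E_{p^\circ}f|\le2\delta$.

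In both cases, a further use of (10) gives $\mathbb E_Qf\le6\delta$.

*Under $Q$.* Given $J$ and $\widehat J$, the cosine associated with a vector $u$ has mean $c(u)\cos(\omega\langle Pu,u_J\rangle)$. Write $\cos=1-(1-\cos)$. The constant terms cancel because $\widehat J$ is uniform, leaving
$$\mathbb E_Qf=\mathbb E\Bigl[c(u_{\widehat J})\bigl(1-\cos(\omega\langle Pu_{\widehat J},u_J\rangle)\bigr)\Bigr]-\mathbb E\,\frac1n\sum_lc(u_{\widehat\gamma,l})\bigl(1-\cos(\omega\langle u_{\widehat\gamma,l},Pu_J\rangle)\bigr).$$
The second term is at most $\omega^2/(2n)$ by Bessel's inequality. In the first, keep only the event $\widehat J=J$. Use $1-\cos x\ge11x^2/24$ on $[0,1]$, Jensen's inequality and (11). This gives
$$\mathbb E_Qf\ge\Bigl(\tfrac{15}{16}\cdot e^{-1/2}\cdot\tfrac{11}{24}\cdot\bigl(\tfrac{31}{32}\bigr)^2-\tfrac1{2n}\Bigr)\omega^2\ge\frac{\omega^2}5.$$
Hence $\delta\ge\omega^2/30$, which implies the second lower bound.

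### C.5 Arbitrary encoders

**Lemma 3.** *Let $\psi(z)=e^{i\lambda\|z\|^2}$ with $\lambda>0$. For every centred Gaussian vector $G$ and every fixed $x$,*
$$|\mathbb E\psi(x+G)-\mathbb E\psi(G)|\le\lambda\|x\|^2.$$

*Proof.* Work in an eigenbasis of $\operatorname{Cov}G$, with eigenvalues $w_j\ge0$. Gaussian integration gives $\mathbb E\psi(x+G)=e^z\,\mathbb E\psi(G)$, where
$$z=\sum_j\frac{i\lambda x_j^2}{1-2i\lambda w_j}.$$
We have $\operatorname{Re}z\le0$ and $|z|\le\lambda\|x\|^2$. Hence $|e^z-1|\le\lambda\|x\|^2$. ∎

Use law (III), with
$$v=\min\Bigl\{\frac{\eta^2}{\sqrt n},\frac\tau{2n}\Bigr\},\qquad\lambda=\frac1{2\eta^2\sqrt n}.$$

*Step 1: the decoder has little energy on the blocks.* Write $\mathbf S=(S_1,\dots,S_h)$. By Jensen's inequality,
$$\mathbb E\|\Pi D^\circ\|^2\le\mathbb E\bigl\|\mathbb E[\Pi X^\circ\mid U,\mathbf S]\bigr\|^2=2v\,\mathbb E\bigl\|\mathbb E[g\mid U,\mathbf S]\bigr\|^2.$$

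Suppose that $I(X;U)\le K$. A law with mean $x$ has divergence at least $\|x\|^2/2$ from the standard Gaussian. The last expectation is therefore at most $2I(g;U\mid\mathbf S)\le2I(X;U)\le2K$.

Suppose instead that $U$ is produced from $AX$. Given $\mathbf S$, the vector $X$ is an affine function of a standard Gaussian vector that contains $g$. The conditional mean of that vector given $(AX,\mathbf S)$ is its orthogonal projection onto a subspace of dimension at most $K$. By Jensen's inequality, the last expectation is at most $K$.

In both cases,
$$\mathbb E\|\Pi D^\circ\|^2\le4vK\le nv/16.\tag{12}$$

*Step 2: the test.* In block $\gamma$, let $P_\gamma$ project onto an $(n/4)$-dimensional subspace of $\{(x,x):x\in\mathbb R^{n/2}\}$. If $G^\circ$ has constant covariance, choose it so that $P_\gamma G^\circ$ is uncorrelated with $G^\circ_{\le h}$. This is possible because $h\le n/4$. Let $P_\gamma'$ project onto the image of that subspace under $(x,x)\mapsto(x,-x)$. Define
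$$f(y)=\begin{cases}\widehat S\,\psi(P_{\widehat\gamma}y)&\text{in the constant case},\\[2pt]\tfrac12\widehat S\,\bigl(\psi(P_{\widehat\gamma}y)-\psi(P'_{\widehat\gamma}y)\bigr)&\text{in the diagonal case}.\end{cases}$$
In both cases $|f|\le1$.

*Step 3: under the sampler.* In the constant case, each $P_\gamma G^\circ$ is independent of $(U,G^\circ_{\le h})$. Put $\phi_\gamma=\mathbb E\psi(P_\gamma G^\circ)$. Lemma 3 gives
$$\bigl|\mathbb E_{p^\circ}f-\mathbb E_{p^\circ}[\widehat S\phi_{\widehat\gamma}]\bigr|\le\lambda\,\mathbb E\|\Pi D^\circ\|^2.$$
The function $\widehat S\phi_{\widehat\gamma}$ has mean zero under $Q$. By (10), its mean under $p^\circ$ has modulus at most $2\delta$.

In the diagonal case, condition on $(U,G^\circ_{\le h})$. Then $\|P_\gamma G^\circ\|$ and $\|P'_\gamma G^\circ\|$ have the same law, so Lemma 3 gives $|\mathbb E_{p^\circ}f|\le\lambda\,\mathbb E\|\Pi D^\circ\|^2$.

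Combining either case with (10) and (12),
$$|\mathbb E_Qf|\le4\delta+\lambda nv/16.\tag{13}$$

*Step 4: under $Q$.* Condition on $\mathbf S$ and $y_{\le h}$. The vector $P_{\widehat\gamma}y$ is an isotropic centred Gaussian in dimension $n/4$. Its variance is $w_+=\eta^2+2v$ if $\widehat\gamma=\gamma(J)$ and $S=1$, and $w_-=\eta^2$ otherwise. The same holds for $P'_{\widehat\gamma}y$, with $S=-1$ in place of $S=1$.

Put $\varphi(w)=(1-2i\lambda w)^{-n/8}$. For both definitions of $f$,
$$\mathbb E_Qf=\tfrac12\,\kappa\,\mathbb P(\widehat\gamma=\gamma(J))\,\bigl(\varphi(w_+)-\varphi(w_-)\bigr).$$
Since $w_\pm\le2\eta^2$, we have $(2\lambda w_\pm)^2\le4/n$. Hence $|\varphi(w_\pm)|\ge(1+4/n)^{-n/16}\ge e^{-1/4}$. The arguments of these two numbers differ by
$$\vartheta=\frac n8\bigl(\arctan(2\lambda w_+)-\arctan(2\lambda w_-)\bigr),\qquad\frac{\lambda nv}{2(1+4/n)}\le\vartheta\le\frac{\lambda nv}2\le\frac14.$$
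As $n\ge192$, it follows that $|\varphi(w_+)-\varphi(w_-)|\ge e^{-1/4}\sin\vartheta\ge\lambda nv/3$. Therefore
$$|\mathbb E_Qf|\ge\tfrac12\cdot\tfrac78\cdot\tfrac{15}{16}\cdot\tfrac13\,\lambda nv\ge\lambda nv/8.$$

Comparing with (13), and using $n<128K$,
$$\delta\ge\frac{\lambda nv}{64}=\frac1{128}\min\Bigl\{1,\frac\tau{2\eta^2\sqrt n}\Bigr\}\ge\frac1{3000}\min\Bigl\{1,\frac\tau{\eta^2\sqrt K}\Bigr\}.$$
This completes the proof of Theorem 2. ∎

## D Proofs for Section 3.3

### D.1 Proof of Theorem 3

The upper bounds follow from Theorem 2(a) and $\tau_K\le C_{\rm sp}K^{1-\beta}/(\beta-1)$.

For the lower bounds, note that $\min\{d,m\}\ge512K$ implies
$$\tau(K,m)\ge256\cdot512^{-\beta}\,C_{\rm sp}K^{1-\beta}.$$
In each case, let $K$ be the integer part of a sufficiently small $\beta$-dependent multiple of the claimed order. Take $b_\beta>3000$ large enough that $d\ge512K$. The corresponding bound in Theorem 2(b) then exceeds $\varepsilon$, provided that some $h\le K$ satisfies (3) and makes $m\ge512K$.

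For **enc**, take $h=11$, so that $2^{h-2}K=512K$. Condition (3) becomes $R\ge2\cdot11^\beta\log88$.

For the other two classes, take $h=\lceil\log_2(512K)\rceil+2\le c_\beta\log(R/\varepsilon)$. Condition (3) becomes $R\ge2h^\beta\log(8h)$. Its right-hand side is at most
$$c_\beta\bigl(\log^{\beta+1}R+\log^{\beta+1}(1/\varepsilon)\bigr),$$
which is at most $R$ under the hypotheses when $b_\beta$ is large.

In all cases, $K\ge h$ for large $b_\beta$. Monotonicity of $\mathcal E_\bullet$ now gives $K_\bullet>K$. ∎

### D.2 Proof of Corollary 1

For large $d$, condition (3) holds with $h=\lceil\log_2d\rceil+2$. At $K=\lfloor d/512\rfloor$ we have $\tau_{256K}\ge1/2$. The first two lower bounds of Theorem 2 then equal $1/3000>\varepsilon$. At $K=d$ both errors vanish.

For $h\le K\le\sqrt d$, both $\tau_{\lfloor K/2\rfloor}$ and $\tau_{256K}$ are of order $\log d$. Theorem 2 bounds $\mathcal E_{\rm enc}(K)$ above by a constant times $\log^3d/\sqrt K$, and below by $\frac1{3000}\min\{1,c'\log^3d/\sqrt K\}$ for a universal $c'>0$. Hence $K_{\rm enc}=\Theta(\log^6d)$. ∎

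### D.3 Proof of Theorem 4

**Lemma 4.** *Let $r\ge1$ and $n\ge8r$. Let $H\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries, independent of $X$. Then*
$$\mathbb E\bigl\|X-\mathbb E[X\mid H,\ HX+\rho\xi]\bigr\|^2\le56\,\tau_r^*(q)+224\rho^2.$$

*Proof.* Fix a union $\mathcal S$ allowed in the definition of $\tau_r^*$. Let $X^*$ be a nearest point to $X$ in $\mathcal S$. Let $\widehat X$ minimise $\|HX+\rho\xi-Hz\|$ over $z\in\mathcal S$. Then
$$\|H(X-\widehat X)\|\le\|H(X-X^*)\|+2\rho\|\xi\|.$$

Condition on $X$. The difference $X-\widehat X$ lies in one of at most $e^r$ fixed linear subspaces of dimension at most $r+1$. Let $s$ be the smallest singular value of $H$ over these subspaces. Then
$$\|X-\widehat X\|^2\le s^{-2}\bigl(2\|H(X-X^*)\|^2+8\rho^2\|\xi\|^2\bigr).\tag{14}$$

We use Halko et al. (2011, Proposition 10.4): a standard Gaussian $j\times(j+p)$ matrix $M$ with $p\ge4$ satisfies
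$$\mathbb P\Bigl(\|M^\dagger\|\ge\frac{e\sqrt{j+p}}{p+1}\,t\Bigr)\le t^{-(p+1)},\qquad t\ge1.$$
Apply this with $j=r+1$ and $p+1=n-r\ge\max\{7r,7n/8\}$. A subspace of smaller dimension only improves the bound. Taking $t=e^{1/7}x$, using $\frac87e^{8/7}<4$, and applying a union bound gives
$$\mathbb P(\sqrt n/s\ge4x)\le e^r(e^{1/7}x)^{-(n-r)}\le x^{-7},\qquad x\ge1.$$
Thus $(\mathbb Es^{-4})^{1/2}\le16\sqrt{7/3}/n\le25/n$.

Also $(\mathbb E(\chi_n^2)^2)^{1/2}\le1.12\,n$ for $n\ge8$. Cauchy–Schwarz in (14) therefore bounds the conditional risk of $\widehat X$ by $28\,(2\|X-X^*\|^2+8\rho^2)$. The conditional mean has no larger overall risk than $\widehat X$. Average over $X$ and take the infimum over $\mathcal S$. ∎

Multiply the code of Definition 2 by $\sqrt K$. Its rows become standard Gaussian, with noise variance $\rho^2=K\sigma^2$. Let $W$ consist of the first $n$ rows and their measurements. Since $n\ge8r$, Lemma 4 gives $\Delta\le56\tau_r^*(q)+224K\sigma^2$. The number $k-n$ of further rows is uniform on $\{0,\dots,n-1\}$. Theorem 1 and convexity of total variation now give (4). The first bound in (5) follows from $\tau_r^*(q)\le\tau_r$.

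For the second bound, let $C$ denote the covariance of $X$. If $\phi$ is increasing and concave with $\phi(0)=0$, then $\operatorname{tr}\phi(\cdot)$ is increasing and concave on positive semidefinite matrices. Since $\mathbb EA^\top A\preceq I$,
$$\mathbb E\operatorname{tr}\phi(ACA^\top)=\mathbb E\operatorname{tr}\phi(C^{1/2}A^\top AC^{1/2})\le\operatorname{tr}\phi(C).\tag{15}$$
Gaussian inputs maximise the information of a Gaussian channel at fixed covariance. Taking $\phi(x)=\frac12\log(1+x/\sigma^2)$ in (15) gives
$$I(X;U\mid A)\le\frac12\sum_{i\ge1}\log\bigl(1+(K/i)^\beta\bigr)\le\frac K2\int_0^\infty\log(1+x^{-\beta})\,dx=c_\beta K.$$
This proves Theorem 4. ∎

## E Proof of Theorem 5

Fix $A$. Put $V=AX$ and $e(t)=\mathbb E\|V-m_t(Y_t)\|^2$, a non-increasing function. Since $Y_t$ is sufficient for $V$, the sequence $(Y_{t_j})$ is Markov. Given $V$, its $j$-th increment has law $\mathcal N(\ell_jV,\ell_jI)$. The expected divergence of its $j$-th transition from that of (6) is therefore
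$$\frac{\ell_j}2\,\mathbb E\|V-\widehat m_j(Y_{t_j})\|^2-I(V;Y_{t_{j+1}}\mid Y_{t_j}).$$
The identity $\frac d{dt}I(V;Y_t)=e(t)/2$ holds under finite second moments (Guo, Shamai and Verdú, 2005). The information term is thus at least $\ell_je(t_{j+1})/2$.

Write $\bar e=\mathbb E_Ae$ and $\widehat U=\sigma^2\widehat Y_N$. The chain rule and data processing give
$$2\,\mathbb E_A\mathrm{KL}\bigl(\mathrm{Law}(U\mid A)\,\|\,\mathrm{Law}(\widehat U\mid A)\bigr)\le\varepsilon_{\rm score}^2+\sum_{j<N}\ell_j\bigl(\bar e(t_j)-\bar e(t_{j+1})\bigr).\tag{16}$$

The conditional mean does at least as well as the best affine estimator. Applying (15) with $\phi(x)=x/(1+tx)$ gives
$$\bar e(t)\le\sum_i\frac{\sigma_i^2}{1+t\sigma_i^2}\le c_\beta\,\frac{(C_{\rm sp}t)^{1/\beta}}t,\qquad\bar e(0)\le C_{\rm sp}\zeta(\beta).$$
For $j\ge1$, the grid satisfies $0\le\ell_j-\ell_{j-1}\le c_\beta t_j/j^2$ and $(C_{\rm sp}t_j)^{1/\beta}=Kj^2/N^2$. By summation by parts and $N\ge K$, the sum in (16) is at most
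$$\ell_0\bar e(0)+\sum_{j=1}^{N-1}(\ell_j-\ell_{j-1})\,\bar e(t_j)\le\zeta(\beta)\Bigl(\frac K{N^2}\Bigr)^\beta+c_\beta\sum_{j=1}^{N-1}\frac K{N^2}\le c_\beta\frac KN.$$
By Pinsker's and Jensen's inequalities, the expected distance between the two laws of the code is at most $c_\beta\sqrt{K/N}+\varepsilon_{\rm score}/2$.

Finally, compare in turn the laws of
$$\widehat D(\widehat U)+\eta Z,\qquad\widehat D(U)+\eta Z,\qquad D_A(U)+\eta Z,\qquad X+\eta Z.$$
The first distance is at most the distance between the laws of the code. The second has expectation at most $\varepsilon_{\rm dec}/(\sqrt{2\pi}\,\eta)$, by (9). The third is bounded by (5). Adding the three bounds proves the theorem. ∎
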